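\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=3pt}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Maximal Class of Distributions for Pricing and Stocking\\ under Uncertain Price Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a seller who chooses a price and a stock level when the level of demand, its sensitivity to price and the production yield are random and possibly dependent. For linear demand, we show that if their joint law is $(-1/2)$-concave in the sense of Borell, for instance log-concave, then expected revenue is jointly concave in expected sales and stock. Hence, every local optimum with positive sales is global. The condition is exact in the following sense: a random vector is $(-1/2)$-concave if and only if, after conditioning on any compact polytope, revenue is unimodal for every non-negative intercept and positive slope that depend affinely on it. The concavity extends to nonlinear demand under a sharp trade-off between the curvature of demand and the tails of the law. In particular, it holds for log-concave demand curves, such as the logit, with log-concave coefficients. Under moment conditions, log-concave coefficients also give a unique optimal decision whenever positive profit is possible, and a pure price equilibrium among single-product firms in mixed logit markets with a random positive price coefficient. We compare the class with the distributions of decreasing generalized mean residual demand (DGMRD) and study its closure properties.
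\end{abstract}

\section{Introduction}

\subsection{Problem Formulation and Motivation}
First order conditions solve a pricing problem only if the objective has no spurious local optima. Much of the revenue management literature therefore looks for classes of distributions that rule these out. For a buyer of one unit, the standard class consists of the distributions with increasing generalized failure rate (IGFR) \cite{La06}. For the linear market with demand $(\alpha-p)_+$ at price $p$, Leonardos and Melolidakis \cite{LM} propose the DGMRD distributions, for which
\[
\ell(p):=\ex(\alpha-p\mid\alpha>p)/p
\]
is non-increasing. They show that the optimal price exists and is unique if $\ell$ is strictly decreasing and $\ex\alpha^2<\infty$. They also find that the class is preserved neither by shifts nor by mixtures. They ask which mixtures are well behaved, whether the class survives right truncation, and what can be said about nonlinear demand.

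In that model the seller knows exactly how demand responds to price. A seller who estimates a demand line is uncertain about both of its coefficients, and her two errors are correlated. She faces the demand
\begin{equation}\label{eq:linear}
D(p)=(A-Bp)_+
\end{equation}
with a random intercept $A$ and a random slope $B>0$. This is a mixture of markets with known slope, in which the demand curves of different scenarios may cross.

Often the seller must also order $q$ units in advance, at a unit cost $c>0$, and receives $qY$ usable units, where $Y\ge0$ is a random yield. Unmet demand is lost. Her expected sales and expected profit are
\begin{equation}\label{eq:profit}
S(p,q):=\ex\min\{D(p),qY\},\qquad \pi(p,q):=pS(p,q)-cq,\qquad p,q\ge0.
\end{equation}
This is the price-setting newsvendor problem. We write $S(p,\infty):=\ex D(p)$, so that $R(p):=pS(p,\infty)$ is the revenue in the pure pricing problem. Our question is which joint laws of the uncertain quantities make $R$ and $\pi$ well behaved. Throughout, a function of one variable is called \emph{unimodal} if it is quasi-concave.

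\subsection{Model and Results}
For $0<\nu<\infty$, let $\C_\nu$ be the class of probability laws on Euclidean spaces with the following property: on the affine hull of its support, of dimension $d$, the law has a density $f$ such that
\[
f^{-1/(d+\nu)}\ \text{ is convex, as a function with values in }(0,\infty].
\]
Let $\C_\infty$ be the class in which $f$ is log-concave. Point masses belong to every class. The members of $\C_\nu$ are Borell's \emph{$(-1/\nu)$-concave} laws, and $\C_\nu$ grows as $\nu$ decreases. Normal laws and uniform laws on convex bodies lie in $\C_\infty$. Pareto laws with shape $\nu$ and multivariate Student laws with $\nu$ degrees of freedom lie in $\C_\nu$.

A Borel function $\Phi\ge0$ has \emph{degree} $m\in(0,\infty)$ if $\{\Phi>0\}$ is convex and $\Phi^{1/m}$ is concave on this set. For degree $0$ we require instead that $\Phi$ be constant on this set, and for degree $\infty$ that $\log\Phi$ be concave on it. A function of degree $m$ also has every larger degree.

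A \emph{market of type $(m,\nu)$} consists of a random vector $Z$ of any dimension with law in $\C_\nu$, an affine function $B=B(Z)$ with $B>0$ almost surely, and
\begin{equation}\label{eq:model}
D(p)=\Phi(Z,Bp),\qquad Y=\Psi(Z).
\end{equation}
Here $\Phi(z,w)$ and $\Psi(z)$ have degree $m$, the function $\Phi$ is non-increasing and left-continuous in $w\in\R$, and $\ex D(0)<\infty$. No independence is assumed. If $A$, $B$ and a market size $W\ge0$ are coordinates of $Z$, we obtain the following examples.
\begin{center}
\begin{tabular}{lll}
\hline
Demand & $D(p)$ & Degree\\ \hline
one unit & $\mathbf 1\{A\ge Bp\}$ & $0$\\
linear & $(A-Bp)_+$ & $1$\\
linear with random size & $W(A-Bp)_+$ & $2$\\
exponential & $e^{A-Bp}$ & $\infty$\\
logit & $W/(1+e^{Bp-A})$ & $\infty$\\ \hline
\end{tabular}
\end{center}
The yield may be $1$ or, if $m\ge1$, a further non-negative coordinate of $Z$. Replacing $\Phi(z,w)$ by $\Phi(z,w+vB(z))$ preserves the degree. So a cost per sale or a salvage value $v$ is covered by reading $p$ as the margin over $v$ and $c$ as the net cost of stock, provided the latter is positive.

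Our first result, Theorem \ref{thm:main}, applies whenever $\nu\ge m+1$, which includes $m=\nu=\infty$. It states that expected revenue is jointly concave as a function of expected sales and stock. Thus \eqref{eq:profit} is a convex program in these variables, and every local optimum with positive sales is global. If also $\nu>m+1$ or $\nu=\infty$, and $\ex[D(0)/B]<\infty$, then there is at most one optimal decision with positive profit. In Theorem \ref{thm:logit}, we apply the case $m=0$ to price competition among single-product firms whose customers have log-concave random coefficients, the price coefficient included.

Our second result, Theorem \ref{thm:exact}, is a converse for linear markets, and it needs no regularity assumption. Suppose that $R$ is unimodal in every linear market whose coefficients are affine in $Z$, conditionally on any compact polytope. Then the law of $Z$ is in $\C_2$. It follows that $\C_2$ is the \emph{largest} class that guarantees unimodality in \eqref{eq:linear} and is closed under affine maps and truncation (Theorem \ref{thm:closure}). Theorem \ref{thm:link} gives a converse on the side of demand: for $\nu\ge2$, the smooth demand curves that are compatible with all of $\C_\nu$ are exactly those of degree $\nu-1$.

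The classes $\C_2$ and DGMRD are not comparable (Section \ref{sub:dgmrd}). In Section \ref{sec:closure} we show that DGMRD is not closed under right truncation, which answers one of the questions in \cite{LM}.

\subsection{Related Literature}
The study of the price-setting newsvendor goes back at least to \cite{Mi59}. Conditions for unimodality are given in \cite{PD99,YCY06,LS13} for demand driven by one scalar shock that enters additively, multiplicatively or in both ways. Kocab{\i}y{\i}ko\u{g}lu and Popescu \cite{KP11} and Feng, Luo and Shanthikumar \cite{FLS20} allow a general dependence of demand on price. Their conditions concern the induced distribution of $D(p)$, and remain to be verified for a given law of the coefficients. Uncertain supply is treated in \cite{KW15}. We know of no earlier result that covers all log-concave laws of $(A,B)$ in \eqref{eq:linear}--\eqref{eq:profit}, even with $Y=1$, and of no converse of the kind proved here. The use of expected quantities as decision variables is classical in pricing \cite{BR89,GvR94} and has been developed for random supply in \cite{FS18}.

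Caplin and Nalebuff \cite{CN91} brought Borell's classes to price theory. They also showed how the convexity of the reciprocal of demand governs unimodality at all marginal costs, an idea that we use in both directions. In their main existence theorem the coefficient of price is common to all consumers. For mixed logit demand with heterogeneous price sensitivity, \cite{AAF13} obtain equilibria under bounds on market shares.

Our main tool comes from convex geometry. Busemann \cite{Bu49}, Ball \cite{Ba88} and Bobkov \cite{Bo10} showed, in increasing generality, that $x\mapsto(\int_0^\infty g(rx)\dd r)^{-1}$ is convex if $g^{-1/2}$ is convex; see \cite[Theorem 3.1]{CFPP}. For a \emph{fixed} stock level, the convexity of $1/S(\cdot,q)$ can be deduced from this theorem, although we have not seen it used in pricing. The harmonic coupling of two rays in Lemma \ref{lem:average} is the device of Busemann and Ball. What we add is that the stock can vary along with the price, together with the analysis of equality and the converse results. The comparison of small boxes of different sizes in Theorem \ref{thm:exact} follows Borell \cite{Bo75}, and the thin pyramids that contain them resemble the needles of \cite{LS93}. Theorem \ref{thm:link} is in the spirit of Ibragimov's characterization of strong unimodality \cite{Ib56}.

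\section{Unimodality of the seller's profit: the classes $\C_\nu$}
The aim of this section is Theorem \ref{thm:main}. We first collect the known facts that we need. \emph{Weights} are two positive numbers with sum $1$, and sums over $i$ run over $i=0,1$. For weights $\lambda_i$, let $M_\gamma(a_0,a_1):=(\sum\lambda_ia_i^\gamma)^{1/\gamma}$. For $\gamma=0$ this is the geometric mean, and for $\gamma=-\infty$ it is the minimum.

\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item (Borell \cite{Bo75}) A law $P$ is in $\C_\nu$ if and only if $P(\lambda_0K_0+\lambda_1K_1)\ge M_{-1/\nu}(P(K_0),P(K_1))$ for all weights and all compact sets $K_0,K_1$ of positive probability.
\item (Borell--Brascamp--Lieb inequality, \cite[Theorem 3.3]{BL76}) Let $\gamma\ge-1/n$, and let $h,h_0,h_1\ge0$ be measurable on $\R^n$ with $\int h_i>0$. Suppose that $h(\lambda_0x_0+\lambda_1x_1)\ge M_\gamma(h_0(x_0),h_1(x_1))$ for almost all $(x_0,x_1)$ with $h_0(x_0)h_1(x_1)>0$. Then $\int h\ge M_{\gamma/(1+n\gamma)}(\int h_0,\int h_1)$.
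\item Let $H(x,u)\ge0$, where $x\in\R^n$ and $u$ lies in a convex set. Suppose that $H^{-1/(n+j)}$ is convex, where $j\ge0$ and $n+j>0$. Then $G(u):=\int H(x,u)\dd x$ is quasi-concave, and $G^{-1/j}$ is convex if $j>0$.
\item The minimum of two functions of degree $m$ has degree $m$. Degrees add under multiplication. If $f^{-1/j}$ is convex and $\Phi$ has degree $m<j$, then $(f\Phi)^{-1/(j-m)}$ is convex.
\end{enumerate}
\end{lemma}
Part (iii) is part (ii) applied to sections of $H$, and the statements on products in (iv) are H\"older's inequality.

The key step is the next lemma. It says that a lottery over two decisions can be replaced by one decision, which uses the average stock and the average price per unit sold, without any loss of sales.

\begin{lemma}\label{lem:average}
Consider a market of type $(m,\nu)$ with $\nu\ge m+1$. Let $p_0,p_1\ge0$, let $q_0,q_1>0$ be both finite or both infinite, and let $0<s_i\le S_i:=S(p_i,q_i)$. For weights $\lambda_i$, put
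\begin{equation}\label{eq:avg}
s:=\sum\lambda_is_i,\qquad q:=\sum\lambda_iq_i,\qquad p:=\frac1s\sum\lambda_is_ip_i .
\end{equation}
\begin{enumerate}
\item We have $S(p,q)\ge s$.
\item Assume also that $\nu>m+1$ or $\nu=\infty$, that $\ex[D(0)/B]<\infty$, that $s_i=S_i$, and that $(s_0,q_0)\ne(s_1,q_1)$. If $S(p,q)=s$, then there are $\kappa\ge1$ and $\hat q\in(0,q]$ such that $(\kappa,\hat q)\ne(1,q)$ and $S(p,\kappa\hat q)\ge\kappa s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k:=(\nu-m+1)/2$ if $\nu<\infty$, and $k:=2$ if $\nu=\infty$. Then $k\ge1$, and $k>1$ in part (ii). Identify the affine hull of the support of $Z$ with $\R^d$, and let $f$ be the density of $Z$. We write the proof for finite $q_i$. If $q_0=q_1=\infty$, delete the variable $\xi$ and the term $\xi^k\Psi$ below, and read $\hat q=\infty$.

\emph{Step 1: two scale variables.} For $\eta,\xi>0$, define
\[
H(z,w,\eta,\xi):=f(z)\min\{\eta^k\Phi(z,w),\ \xi^k\Psi(z)\}.
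\]
This function is non-decreasing and homogeneous of order $k$ in $(\eta,\xi)$. The minimum has degree $m+k$, and $d+\nu-(m+k)=d-1+k$ if $\nu<\infty$. By Lemma \ref{lem:facts}(iv), for $d\ge1$,
\begin{equation}\label{eq:H}
H^{-1/(d-1+k)}\ \text{ is convex.}
\end{equation}
If $\nu=\infty$, then $H$ is log-concave, and \eqref{eq:H} holds as well.

We will average with auxiliary weights $\mu_i$, which in general differ from the $\lambda_i$. Given such weights, put
\[
e_i:=\frac{\lambda_i}{\mu_i},\qquad \eta_i:=e_i^{1/k},\qquad \xi_i:=(e_iq_i)^{1/k},\qquad
\bar\eta:=\sum\mu_i\eta_i,\qquad \bar\xi:=\sum\mu_i\xi_i,
\]
and let $\kappa:=\bar\eta^{-k}$ and $\hat q:=\bar\xi^k$. Since $\sum\mu_ie_i=1$ and $\sum\mu_ie_iq_i=q$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\bar\eta\le1,\qquad \bar\xi\le q^{1/k},
\end{equation}
that is, $\kappa\ge1$ and $\hat q\le q$. Its equality case shows that
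\begin{equation}\label{eq:strict}
k>1\ \text{ and }\ (\kappa,\hat q)=(1,q)\quad\Longrightarrow\quad e_0=e_1\ \text{ and }\ q_0=q_1 .
\end{equation}

\emph{Step 2: constant $B$.} The function
\[
\Gamma(t,\eta,\xi):=\int H(z,Bt,\eta,\xi)\dd z=\eta^kS\big(t,(\xi/\eta)^k\big)
\]
is quasi-concave by \eqref{eq:H} and Lemma \ref{lem:facts}(iii). If $d=0$, it is quasi-concave because it has degree $m+k$. Take $\mu_i:=\lambda_is_i/s$. Then $\sum\mu_ip_i=p$ and $e_i=s/s_i$, so $\Gamma(p_i,\eta_i,\xi_i)=e_iS_i\ge s$. By \eqref{eq:jensen},
\[
S(p,q)=\Gamma(p,1,q^{1/k})\ge\Gamma(p,\bar\eta,\bar\xi)=\kappa^{-1}S(p,\kappa\hat q)\ge s .
\]
This proves (i). Part (ii) follows from \eqref{eq:strict}, because $e_0=e_1$ means $s_0=s_1$.

\emph{Step 3: non-constant $B$.} Choose affine coordinates $z=(x,b)\in\R^{d-1}\times\R$ with $b=B(z)$. For $b>0$, let
\[
G(b,w,\eta,\xi):=\int_{\R^{d-1}}H\big((x,b),w,\eta,\xi\big)\dd x ,
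\]
with $G=H$ if $d=1$. By \eqref{eq:H} and Lemma \ref{lem:facts}(iii), $G^{-1/k}$ is convex. For every price $t\ge0$,
\begin{equation}\label{eq:ray}
\int_0^\infty G(b,tb,\eta,\xi)\dd b=\eta^kS\big(t,(\xi/\eta)^k\big).
\end{equation}
Put $g_i(b):=G(b,p_ib,1,q_i^{1/k})$, so that $\int_0^\infty g_i=S_i\in(0,\infty)$. Since $g_i^{-1/k}$ is convex, the set $\{g_i>0\}$ is an interval. On its interior $g_i$ is finite, since a zero of $g_i^{-1/k}$ would make $g_i$ non-integrable, as $k\ge1$. Hence $g_i$ is continuous there. The quantile function $b_i:(0,1)\to(0,\infty)$ of the density $g_i/S_i$ is therefore continuously differentiable, with $b_i'=S_i/g_i(b_i)$.

Define functions of $u\in(0,1)$ by
\[
\frac{s}{b}:=\sum\frac{\lambda_is_i}{b_i},\qquad \mu_i:=\frac{\lambda_is_i\,b}{s\,b_i},\qquad \tau_i:=\frac{b_i'}{b_i}>0.
\]
Direct computation gives
\[
\sum\mu_i=1,\qquad \sum\mu_ib_i=b,\qquad \sum\mu_ip_ib_i=pb,\qquad b'=b\sum\mu_i\tau_i .
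\]
For each $u$, use these weights in Step 1. Then $(b,pb,\bar\eta,\bar\xi)$ is the $\mu$-average of the points $(b_i,p_ib_i,\eta_i,\xi_i)$, and by homogeneity
\[
G(b_i,p_ib_i,\eta_i,\xi_i)=e_i\,g_i(b_i)=\frac{s\,b_i}{s_i\,b}\cdot\frac{S_i}{b_i'}\ge\frac{s}{b\,\tau_i}.
\]
We now use \eqref{eq:jensen}, the convexity of $G^{-1/k}$ and Jensen's inequality, in this order, to get
\begin{equation}\label{eq:chain}
G(b,pb,1,q^{1/k})\,b'\ \ge\ G(b,pb,\bar\eta,\bar\xi)\,b'\ \ge\ s\,\frac{\sum\mu_i\tau_i}{\big(\sum\mu_i\tau_i^{1/k}\big)^k}\ \ge\ s .
\end{equation}
The function $b$ is increasing. By \eqref{eq:ray}, the integral of the first term over $u\in(0,1)$ is at most $S(p,q)$. This proves (i).

\emph{Step 4: equality for non-constant $B$.} Under the assumptions of (ii), the last inequality in \eqref{eq:chain} is an equality for almost all $u$, and by continuity for all $u$. Since $k>1$, we get $\tau_0=\tau_1$. So $b_0/b_1$ is constant, and hence so are $\mu_i$, $\kappa$ and $\hat q$. Integrating the second term of \eqref{eq:chain} and using \eqref{eq:ray} gives $\kappa^{-1}S(p,\kappa\hat q)\ge s$.

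Suppose that $(\kappa,\hat q)=(1,q)$. By \eqref{eq:strict}, $q_0=q_1$ and $S_0/b_0=S_1/b_1$. Therefore
\[
\int_0^\infty g_i(t)\,\frac{\mathrm dt}{t}=\int_0^1\frac{S_i}{b_i(u)}\dd u
\]
has the same value for $i=0,1$. This value is at most $\ex[D(0)/B]$, so it is finite. If, say, $p_0\le p_1$, then $g_1\le g_0$, because $\Phi$ is non-increasing in $w$. Hence $g_0=g_1$ almost everywhere and $s_0=s_1$, contrary to our assumption.
\end{proof}

For $s>0$ and $0<q<\infty$ with $s\le S(0,q)$, let
\[
\mathcal R(s,q):=\sup\{ps:\ p\ge0,\ S(p,q)\ge s\}
\]
be the largest revenue from expected sales $s$ and stock $q$. A \emph{stationary point} of $\pi$ is a point at which $\pi$ is differentiable with zero gradient.

\begin{theorem}\label{thm:main}
Consider a market of type $(m,\nu)$ with $\nu\ge m+1$.
\begin{enumerate}
\item The domain of $\mathcal R$ is convex and $\mathcal R$ is jointly concave, in the sense that its hypograph is convex. In particular, the optimal revenue $\sup_ppS(p,q)$, if finite, is concave in $q>0$.
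\item For each $q\in(0,\infty]$, the function $1/S(\cdot,q)$ is convex where $S>0$, and $pS(p,q)$ is unimodal in $p$. In particular, $R$ is unimodal.
\item Every local maximizer and every stationary point of $\pi$ with $S>0$ is a global maximizer.
\item Suppose that $\nu>m+1$ or $\nu=\infty$, and that $\ex[D(0)/B]<\infty$. If $\sup\pi>0$, then $\pi$ has at most one maximizer. It has exactly one if, in addition, $R(p)\to0$ as $p\to\infty$. The same two statements hold for $R$ in place of $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In \eqref{eq:avg}, the triple $(s,ps,q)$ is the $\lambda$-average of the triples $(s_i,p_is_i,q_i)$. So Lemma \ref{lem:average}(i) says that the set $\{(s,ps,q):p\ge0,\ 0<q<\infty,\ 0<s\le S(p,q)\}$ is convex. The claims follow by maximizing its second coordinate for fixed $(s,q)$, and for fixed $q$.

(ii) Take $q_0=q_1=q$ and $s_i=S_i$. The numbers $\theta_i:=\lambda_iS_i/s$ range over all weights, $p=\sum\theta_ip_i$, and
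\[
1/S(p,q)\le1/s=\sum\theta_i/S_i .
\]
So $1/S(\cdot,q)$ is convex. For $r>0$, the set $\{p:pS(p,q)\ge r\}=\{p:r/S(p,q)-p\le0\}$ is then an interval.

(iii) Suppose that $S(p_0,q_0)>0$ and $\pi(p_1,q_1)>\pi(p_0,q_0)$. We may assume that $S(p_1,q_1)>0$. Indeed, otherwise $\pi(p_0,q_0)<0$, and we replace $(p_1,q_1)$ by $(p_0,\epsilon)$ for a small $\epsilon>0$. Take $s_i=S_i$. As $\lambda_1$ increases from $0$, the point $(p,q)$ of \eqref{eq:avg} traces a smooth path that starts at $(p_0,q_0)$. Along it,
\begin{equation}\label{eq:path}
\pi(p,q)\ge ps-cq=\lambda_0\pi(p_0,q_0)+\lambda_1\pi(p_1,q_1).
\end{equation}
Profit rises at least linearly in $\lambda_1$, so $(p_0,q_0)$ is neither a local maximizer nor a stationary point.

(iv) Let $(p_0,q_0)\ne(p_1,q_1)$ be maximizers with value $\pi^*>0$, and take $s_i=S_i$ and $\lambda_i=1/2$. Since $p_i=(\pi^*+cq_i)/s_i$, we have $(s_0,q_0)\ne(s_1,q_1)$ and $p>0$. By \eqref{eq:path} and optimality, $S(p,q)=s$. Lemma \ref{lem:average}(ii) now gives
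\[
\pi(p,\kappa\hat q)\ge\kappa(ps-c\hat q)=\kappa\big(\pi^*+c(q-\hat q)\big)>\pi^*,
\]
a contradiction. For existence, note that $D(p)$ is upper semicontinuous in $p$ and dominated by $D(0)$. By Fatou's lemma, $\pi$ is upper semicontinuous. If $R(p)\to0$, the bound $\pi(p,q)\le R(p)-cq$ shows that $\{\pi\ge\epsilon\}$ is compact for each $\epsilon>0$. So the supremum is attained. For $R$, take $q_0=q_1=\infty$ and omit the terms with $c$.
\end{proof}

\begin{remark}
In the linear market \eqref{eq:linear}, parts (i)--(iii) hold whenever the law of $(A,B,Y)$ is in $\C_2$. The condition $\ex D(0)<\infty$ is then automatic, since the convex function $f^{-1/(d+2)}$ grows at least linearly. Part (iv) applies if the law is in $\C_\nu$ for some $\nu>2$ and $\ex[A_+/B]<\infty$. Since $p(A-Bp)_+\le A_+^2/(4B)$, the condition $\ex[A_+^2/B]<\infty$ gives $R(p)\to0$. For $B=1$ this is the second moment condition of \cite{LM}.

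Neither assumption in the first sentence of (iv) can be dropped. If $B=1$ and $A$ is Pareto on $[1,\infty)$ with shape $2$, then every $p\ge1$ maximizes $R$. The same happens if $A=1$ and $B$ is uniform on $(0,1)$.
\end{remark}

\subsection{Special Case: Unit Demand and Competition with Random Coefficients}
Let a buyer purchase one unit if $A\ge Bp$. Theorem \ref{thm:main}(ii) with $m=0$ shows that $1/P(A/B\ge p)$ is convex where it is finite, whenever the law of $(A,B)$ is in $\C_1$. This is Myerson's regularity condition for the reservation price $A/B$.

The same case applies to competition. Each of $n$ firms sells one product. Firm $j$ has marginal cost $v_j$ and chooses a price $p_j\ge v_j$. A consumer picks the option $j\in\{0,\dots,n\}$ that maximizes
\[
X_j-Bp_j,\qquad X_j:=\beta\cdot x_j+\delta_j+\epsilon_j,
\]
where $p_0=0$, the characteristics $x_j$ and constants $\delta_j$ are given, and $(\beta,B,\epsilon)$ is random. The vector $\epsilon$ is independent of $(\beta,B)$ and has a positive log-concave density on $\R^{n+1}$. Independent Gumbel errors give the mixed logit model, and normal errors give the mixed probit model.

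\begin{theorem}\label{thm:logit}
Let $(\beta,B)$ have a log-concave law with $B>0$. Then the profit of each firm is unimodal in its own price. If also $\ex[(1+|\beta|)/B]<\infty$, then a Nash equilibrium in pure prices exists.
\end{theorem}

\begin{proof}
The vector $Z=(\beta,B,\epsilon)$ is log-concave. Fix the prices of the rivals of firm $j$. At the margin $t=p_j-v_j$, its demand is $\Phi(Z,Bt)$, where $\Phi$ is the indicator of the polyhedron
\[
\{(z,w):\ X_j-Bv_j-w\ge X_l-Bp_l\ \text{ for all }l\ne j\}.
\]
This is a market of type $(0,\infty)$, so profit is unimodal by Theorem \ref{thm:main}(ii). Ties have probability zero, so profits are continuous in all prices.

The margin $t=1$ earns at least as much as it would if all rivals priced at cost, and this amount is positive. Any margin $t$ earns at most $t\,P\big((X_j-X_0)/B\ge v_j+t\big)$. This tends to $0$ as $t\to\infty$, because $(X_j-X_0)/B$ is integrable. Hence there is $T>1$ such that, for every firm, all margins above $T$ are dominated by the margin $1$. The game with margins in $[0,T]$ has continuous payoffs that are quasi-concave in the own action. By Kakutani's theorem it has a pure equilibrium, which is also an equilibrium of the unrestricted game.
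\end{proof}

No bound on market shares is needed, and $B$ may be correlated with $\beta$. Since no stock is involved here, the unimodality could also be obtained by combining the theorem of Ball \cite{Ba88} with that of Caplin and Nalebuff \cite{CN91}.

\section{Properties of the Classes $\C_\nu$}
We now show that the assumptions of Theorem \ref{thm:main} are forced by unimodality, and then compare them with the DGMRD property.

\subsection{The Class $\C_2$ and Linear Markets}
Let $Z$ be an arbitrary random vector. A \emph{linear market driven by $Z$} is specified by a compact convex polytope $K$ with $P(Z\in K)>0$, and by affine functions $A,B$ with $A\ge0$ and $B>0$ on $K$. Its demand is $(A(Z)-B(Z)p)_+$, its yield is $1$, and expectations are conditional on $Z\in K$. One may think of $Z$ as a vector of economic factors, and of $K$ as what the seller has learned about them.

\begin{theorem}\label{thm:exact}
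For a random vector $Z$, the following are equivalent.
\begin{enumerate}
\item The revenue $R$ is unimodal in every linear market driven by $Z$.
\item The law of $Z$ is in $\C_2$.
\item Conclusions (i)--(iii) of Theorem \ref{thm:main} hold in every linear market driven by $Z$.
\end{enumerate}
\end{theorem}

We first treat one dimension. The idea is to let the slope vanish at one end of an interval. Densities of the form $(\text{affine})^{-3}$ then lie exactly on the boundary of unimodality, however short the interval is.

\begin{lemma}\label{lem:line}
Let $\sigma$ be a finite non-zero measure on $\R$ with compact support. Suppose that for every compact interval $J$ and all affine functions $a,b$ with $b>0$ on $J$, the function
\[
Q(p):=\int_J\big(a(t)-b(t)p\big)_+\dd\sigma(t),\qquad p\in\R,
\]
has a convex reciprocal on $\{Q>0\}$. Then $\sigma$ is concentrated at one point, or it has a density $f$ such that $f^{-1/3}$ is convex.
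\end{lemma}

\begin{proof}
Let $[t_-,t_+]$ be the convex hull of the support, and assume that $t_-<t_+$.

\emph{Step 1: a bounded density.} Take $Q(p)=\int(t-p)_+\dd\sigma(t)$, and write $\bar\sigma(p):=\sigma((p,\infty))$. The right derivative of $1/Q$ is $\bar\sigma/Q^2$, and it is non-decreasing on $(-\infty,t_+)$. So for $p<p'<t_+$,
\[
\sigma((p,p'])\le\bar\sigma(p)\Big(1-\frac{Q(p')^2}{Q(p)^2}\Big)\le\frac{2\bar\sigma(p)^2}{Q(p)}\,(p'-p).
\]
Thus $\sigma$ has a locally bounded density on $(-\infty,t_+)$. By reflection, it has one on $(t_-,\infty)$. Hence $\sigma$ has a bounded density $f$.

\emph{Step 2: a lower bound for the mass of an interval.} Let $t_0<t_1$ be Lebesgue points of $f$ with $f(t_i)>0$. Put $J:=[t_0,t_1]$, $\Delta:=t_1-t_0$, and
\[
I_0:=\int_J(t_1-t)f(t)\dd t>0,\qquad I_1:=\int_J(t-t_0)f(t)\dd t>0 .
\]
Take $a(t)=t-t_0$ and $b(t)=t_1-t$. Applying the hypothesis to $b+\epsilon$ and letting $\epsilon\downarrow0$, we see that $1/Q$ is convex near $p=0$. As $p\downarrow0$,
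\[
Q(p)=I_1-pI_0+\int_0^\Delta\big(p\Delta-(1+p)u\big)_+f(t_0+u)\dd u=I_1-pI_0+\tfrac12f(t_0)\Delta^2p^2+o(p^2).
\]
By convexity, the coefficient of $p^2$ in the expansion of $1/Q$ is non-negative. This and the reflected argument give
\[
f(t_0)\Delta^2I_1\le2I_0^2,\qquad f(t_1)\Delta^2I_0\le2I_1^2 .
\]
Write $V_i:=f(t_i)^{-1/3}$. Eliminating $I_1$ yields $I_0\ge\Delta^2/(2V_0^2V_1)$, and likewise $I_1\ge\Delta^2/(2V_0V_1^2)$. Since $I_0+I_1=\Delta\,\sigma(J)$, we obtain
\begin{equation}\label{eq:chord}
\sigma(J)\ge\frac{\Delta(V_0+V_1)}{2V_0^2V_1^2}=\int_JL(t)^{-3}\dd t,
\end{equation}
where $L$ is the affine function with $L(t_i)=V_i$.

\emph{Step 3: convexity.} Let $\bar f(t):=\lim_{\delta\downarrow0}\operatorname{ess\,sup}_{|u-t|<\delta}f(u)$ and $V:=\bar f^{-1/3}$. The function $V$ is lower semicontinuous with values in $(0,\infty]$, and $f\le V^{-3}$ almost everywhere. Every $t$ is a limit of Lebesgue points along which $f$ tends to $\bar f(t)$. Hence \eqref{eq:chord} holds with $V_i=V(t_i)$ for all $t_0<t_1$ at which $V$ is finite.

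Suppose that $V$ is not convex. Then $V$ exceeds one of its chords $\Lambda$ at a point between the two ends of that chord. Let $(t_0,t_1)$ be the component of the open set $\{V>\Lambda\}$ that contains this point. It lies between the two ends, and $V(t_i)\le\Lambda(t_i)$. By \eqref{eq:chord},
\[
\sigma(J)\ge\int_J\Lambda^{-3}>\int_JV^{-3}\ge\sigma(J),
\]
which is impossible. So $V$ is convex, and hence continuous in the interior of the interval $\{V<\infty\}$. Applying \eqref{eq:chord} to short intervals there gives $f\ge V^{-3}$ almost everywhere. Thus $V^{-3}$ is a density of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemma \ref{lem:facts}(i), conditioning on a polytope preserves $\C_2$. So under (ii) every linear market driven by $Z$ has type $(1,2)$, and (iii) follows from Theorem \ref{thm:main}. Clearly, (iii) implies (i). Now assume (i). Let $P$ be the law of $Z$, and identify the affine hull of its support with $\R^d$. We may assume that $d\ge1$.

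\emph{Step 1: one-dimensional images.} Let $K$ be a compact polytope, and let $A,B$ be affine with $B>0$ on $K$. We do not require $A\ge0$ here. The function $Q(p):=\int_K(A-Bp)_+\dd P$, $p\in\R$, is strictly decreasing where it is positive. We claim that $1/Q$ is convex there.

If not, there are $p_0<p<p_1$ such that $1/Q(p)$ lies above the chord of $1/Q$ between $p_0$ and $p_1$. This chord has the form $t\mapsto(t-v)/r$ with $r>0$ and $v<p_0$. So $(t-v)Q(t)$ equals $r$ at $p_0$ and $p_1$, and is smaller than $r$ at $p$. But for $t\ge v$, this function is a constant multiple of the revenue at price $t-v$ in the linear market with intercept $A-vB$, slope $B$ and polytope $K\cap\{A\ge vB\}$. This contradicts (i) and proves the claim.

The intersection of a polytope with a slab is a polytope. Hence, whenever $P(K)>0$, Lemma \ref{lem:line} applies to the image of $P|_K$ under any linear functional. In particular, such an image is concentrated at one point as soon as it has an atom. Taking for $K$ larger and larger cubes, we see that a hyperplane of positive probability would have probability $1$. So all hyperplanes of $\R^d$ are $P$-null. All the images under non-zero functionals therefore have densities and, once normalized, belong to $\C_2$.

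\emph{Step 2: thin pyramids.} Fix $z_0\ne z_1$, weights $\lambda_i$ and numbers $r_0,r_1>0$. Put $z:=\sum\lambda_iz_i$ and $r:=\sum\lambda_ir_i$. Choose orthonormal coordinates $(y,t)\in\R^{d-1}\times\R$ in which $z_i=(0,t_i)$, and let $\rho$ be the affine function with $\rho(t_i)=r_i$. Let $T$ be a compact interval on which $\rho>0$ and which has $t_0,t_1$ in its interior. For small $\delta>0$, consider the polytope and its slabs
\[
K_\delta:=\{(y,t):\ t\in T,\ |y|_\infty\le\delta\rho(t)\},\qquad E(t^*):=K_\delta\cap\{|t-t^*|\le\delta\rho(t^*)\}.
\]
Write $E_i:=E(t_i)$ and $E:=E(\sum\lambda_it_i)$. The $t$-range of $E$ is the $\lambda$-average of the $t$-ranges of $E_0$ and $E_1$. Lemma \ref{lem:facts}(i), applied to the image of $P|_{K_\delta}$ under $t$, gives
\begin{equation}\label{eq:boxes}
P(E)^{-1/2}\le\lambda_0P(E_0)^{-1/2}+\lambda_1P(E_1)^{-1/2}.
\end{equation}
As $\delta\downarrow0$, the set $E$ has volume $(2\delta r)^d(1+o(1))$, and it lies between two balls with center $z$ whose radii are fixed multiples of $\delta$. The same holds for $E_i$, with $z_i$ and $r_i$.

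\emph{Step 3: absolute continuity.} Let $\Sigma$ be the set of points $z$ such that the ball of radius $\delta$ around $z$ has probability $\gg\delta^d$, meaning that the ratio tends to $\infty$ as $\delta\downarrow0$. By the differentiation theorems for measures \cite[Theorems 7.14 and 7.15]{Ru87}, $\Sigma$ is Lebesgue-null and carries the singular part of $P$. By \eqref{eq:boxes}, $\Sigma$ is convex. So it lies in a hyperplane, and $P(\Sigma)=0$. Thus $P$ has a density $f$.

\emph{Step 4: the shape of the density.} Let $z_0,z_1,z$ be Lebesgue points of $f$ with $f(z_i)>0$. Letting $\delta\downarrow0$ in \eqref{eq:boxes}, see \cite[Theorem 7.10]{Ru87}, we get
\[
\big(f(z)r^d\big)^{-1/2}\le\sum\lambda_i\big(f(z_i)r_i^d\big)^{-1/2}.
\]
Choose $r_i:=f(z_i)^{-1/(d+2)}$. The right side becomes $r$, so that
\[
f(z)\ge r^{-(d+2)}=M_{-1/(d+2)}\big(f(z_0),f(z_1)\big).
\]
For fixed weights, this holds for almost all pairs $(z_0,z_1)$ with $f(z_0)f(z_1)>0$. Let $K_0,K_1$ be compact sets of positive probability. Apply Lemma \ref{lem:facts}(ii) with $\gamma=-1/(d+2)$ to the restrictions of $f$ to $K_0$, $K_1$ and $\lambda_0K_0+\lambda_1K_1$. It gives
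\[
P(\lambda_0K_0+\lambda_1K_1)\ge M_{-1/2}\big(P(K_0),P(K_1)\big).
\]
By Lemma \ref{lem:facts}(i), $P$ is in $\C_2$.
\end{proof}

\subsection{Curvature of Demand \& Tails of the Distribution}
Heavier tails leave less room for convexity in the demand curve. The next result shows that the condition $\nu\ge m+1$ describes this trade-off exactly.

\begin{theorem}\label{thm:link}
Let $2\le\nu\le\infty$. Let $\phi:\R\to[0,\infty)$ be continuous, non-decreasing and twice continuously differentiable on $\{\phi>0\}$. Then $R(p)=p\,\ex\phi(A-Bp)$ is unimodal for all bounded $(A,B)$ with $B>0$ and law in $\C_\nu$ if and only if $\phi$ has degree $\nu-1$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}(ii). Suppose that $\phi$ does not have degree $m:=\nu-1\ge1$. Then there is $u$ with $\phi(u)>0$ and $\phi(u)\phi''(u)>(1-1/m)\phi'(u)^2$. In particular $\phi''(u)>0$, and monotonicity then forces $\phi'(u)>0$.

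Let $B_T$ have a density on $(0,T)$ proportional to $(1+b)^{-\nu-1}$, or to $e^{-b}$ if $\nu=\infty$. As $T\to\infty$, the ratio $\chi_T:=\ex B_T^2/(\ex B_T)^2$ tends to $2/(1-1/m)$, which is read as $\infty$ for $m=1$. Let $B$ be the multiple of $B_T$ with mean $\phi(u)/\phi'(u)$, and let $A:=u+B$. The law of $(A,B)$ is in $\C_\nu$, and $R(p)=p\,\ex\phi(u-B(p-1))$. Therefore
\[
R'(1)=0,\qquad R''(1)=\phi(u)\Big(\chi_T\,\frac{\phi(u)\phi''(u)}{\phi'(u)^2}-2\Big).
\]
For large $T$ we have $R''(1)>0$. So $p=1$ is a strict local minimum, and $R$ is not unimodal.
\end{proof}

\begin{example}[Shifted Pareto distribution]
The bound $\nu\ge m+1$ is sharp for every finite $m\ge0$, even with a known slope. Let $m<\nu<m+1$ and $B=1$, and let $A-v$ be Pareto on $[1,\infty)$ with shape $\nu$. Let $D(p)=(A-p)_+^m$, read as $\mathbf 1\{A\ge p\}$ if $m=0$. For $p\ge v+1$, the revenue $R(p)$ is a constant multiple of $p(p-v)^{m-\nu}$. This function has a strict local minimum at $p=v/(m+1-\nu)$, which exceeds $v+1$ if $v$ is large.
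\end{example}

\subsection{The $\C_2$ and DGMRD Classes of Distributions}\label{sub:dgmrd}
Laws in $\C_2$ have convex support, whereas DGMRD distributions may have gaps \cite{LM}. Theorem \ref{thm:exact} shows that such gaps cannot be allowed if unimodality is to persist under truncation and under affine changes of intercept and slope.

In the other direction, every linear market with $\ex B<\infty$ can be rewritten as a market with known slope. Indeed, $\ex(A-Bp)_+=\ex B\cdot\ex^*(\alpha-p)_+$, where $\alpha=A/B$ and $\ex^*$ refers to the law reweighted by $B$. The elasticity of expected demand is then $1/\ell$, computed for $\alpha$. However, $\alpha$ need not be DGMRD.

\begin{example}[Uniformly distributed slope]
Let $B$ be uniform on $(1/10,1)$ and $A=1+B$. The law of $(A,B)$ is log-concave, and the assumptions of Theorem \ref{thm:main}(iv) hold for $R$. For $2\le p<11$,
\[
\ex D(p)=\frac{(11-p)^2}{180\,(p-1)},\qquad \frac1{\ell(p)}=\frac{p}{p-1}+\frac{2p}{11-p}.
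\]
The elasticity is $22/9$ at $p=2$ and $9/4$ at $p=3$. So it is not increasing, and $\alpha$ is not DGMRD.
\end{example}

\section{Closure Properties of the Classes $\C_\nu$}\label{sec:closure}
Affine maps describe changes of units, shifts of demand and the omission of variables. Conditioning on a convex set describes the arrival of information, and it includes left and right truncation. Part (i) below is due to Borell.

\begin{theorem}\label{thm:closure}\leavevmode
\begin{enumerate}
\item Each class $\C_\nu$ is closed under affine images and under conditioning on closed convex sets of positive probability.
\item Let $\mathcal F$ be any class of laws on Euclidean spaces with these two closure properties. Suppose that $p\,\ex(A-Bp)_+$ is unimodal whenever $(A,B)$ is bounded, $A\ge0$, $B>0$, and the law of $(A,B)$ is in $\mathcal F$. Then $\mathcal F\subseteq\C_2$.
\end{enumerate}
\end{theorem}

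\begin{proof}
Both operations preserve the inequality in Lemma \ref{lem:facts}(i). For (ii), let the law of $Z$ be in $\mathcal F$. In every linear market driven by $Z$, the law of $(A,B)$ is obtained by one conditioning and one affine map, so it is in $\mathcal F$. Theorem \ref{thm:exact} now shows that the law of $Z$ is in $\C_2$.
\end{proof}

\begin{example}[DGMRD is not closed under right truncation]
Let $\alpha$ be the mixture of the uniform distributions on $(1,2)$ and $(3,4)$, with weights $1/4$ and $3/4$. This distribution is DGMRD \cite{LM}. Conditionally on $\alpha\le28/9$, it is the mixture of the uniform distributions on $(1,2)$ and $(3,28/9)$, with weights $3/4$ and $1/4$. For the truncated distribution,
\[
\ell(3/2)=\frac{139}{270}<\frac{19}{36}=\ell(2),
\]
so it is not DGMRD.
\end{example}

The class $\C_\infty$ is also preserved when the seller learns from sales, even if these are censored by stock-outs.

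\begin{corollary}
Let the demand in period $t$ be $(A-Bp_t+\epsilon_t)_+$, and let the yield be $1$. Assume that the $\epsilon_t$ are independent of each other and of $(A,B)$, with a known log-concave density, and that the prior of $(A,B)$ is log-concave with $B>0$. If the seller observes only her sales, then, almost surely, her one-period problem in every period is a market of type $(1,\infty)$. In particular, Theorem \ref{thm:main} applies to it.
\end{corollary}

\begin{proof}
Let $h$ and $F$ be the density and distribution function of $\epsilon_t$. Consider a period with stock $q_t>0$ and sales $x$. The likelihood of $(a,b)$ is $F(bp_t-a)$ if $x=0$, it is $h(x+bp_t-a)$ if $0<x<q_t$, and it is $1-F(q_t+bp_t-a)$ if $x=q_t$. Since $h$, $F$ and $1-F$ are log-concave, each of these is log-concave in $(a,b)$. Hence the posterior is log-concave, and so is its product with the law of the next shock.
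\end{proof}

\section{Discussion: Summary, Limitations \& Directions for Future Work}
We have shown that in markets of type $(m,\nu)$ with $\nu\ge m+1$, joint pricing and stocking is a convex problem in expected sales and stock. The number of sources of uncertainty plays no role, and they need not be independent. For linear demand, the resulting class $\C_2$ is the largest one that guarantees unimodal revenue and is stable under affine maps and truncation.

These results have three limitations. First, the necessity of $\C_2$ concerns the whole family of markets driven by a random vector. A single market may well be unimodal outside this class. In particular, Theorem \ref{thm:main} does not contain the DGMRD theorem of \cite{LM}, or the results for a scalar shock that assume only a monotone failure rate. Nor does it characterize the finite mixtures that are DGMRD.

Second, the seller has one product and one period, and she pays no penalty for a shortage beyond the lost sale. It would be useful to know when the concavity survives such a penalty. Third, Theorem \ref{thm:logit} concerns existence for single-product firms. It does not address the uniqueness of equilibrium, and it does not cover log-normal price coefficients, which are not log-concave. A natural next step is to find one condition that covers log-concave and log-normal slopes together, while allowing correlation with the other coefficients.

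\end{document}
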